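# Monotonicity and the Convergence of Iterates in a Non-Interior Predictor-Corrector Method for LCP

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Xu extended their non-interior predictor-corrector method from monotone to $P_0$ linear complementarity problems. When the neighborhood of the central path is bounded, they showed that all accumulation points are solutions. We show that no choice of parameters improves this to convergence of the iterates. There is a single problem, with a sufficient $R_0$ matrix, on which every norm and parameter setting admits a starting point whose iterates do not converge, although the smoothing parameter tends to zero quadratically. The failure requires a definite departure from monotonicity. With corrector parameter $\bar\sigma=1/2$ and a bounded neighborhood, the iterates converge for all $P_*(\kappa)$ matrices with $\kappa\le 1/4$, in every dimension and without uniqueness or strict complementarity. For monotone problems with a bounded neighborhood, convergence is guaranteed exactly when $\bar\sigma\ge1/2$. The results also cover the version of the method that uses one factorization per iteration.

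**Key Words** linear complementarity, smoothing methods, sufficient matrices, convergence of iterates

## 1 INTRODUCTION

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* is

LCP$(q,M)$: find $z=(x,y)\in\mathbb R^{2n}$ such that

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

The method of Burke and Xu [4, 5] follows the central path by taking Newton steps on the Chen–Harker–Kanzow–Smale function

$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2}. \tag{1.2}$$

Its predictor aims at the smoothing parameter $0$ and its corrector at $(1-\bar\sigma)\mu$, where $\bar\sigma\in(0,1)$. The paper [4] removes the monotonicity assumption of [5], allows any norm, and introduces a version with one matrix factorization per iteration.

Convergence of the iterates is proved in [4, Theorem 4.1] under a uniform bound on the inverse Jacobians, which forces the solution to be unique. For a $P_0$ matrix and a bounded neighborhood (Hypothesis (A) below), [4, Theorem 4.3] concludes only that every accumulation point is a solution. We ask how far this conclusion can be improved.

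The answer depends on how far $M$ is from being monotone. Following [11], $M$ is a $P_*(\kappa)$ matrix if

$$\sum_i\big(x_i(Mx)_i\big)^-\le(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)^+\quad\text{for all }x, \tag{1.3}$$

where $a^\pm=\max\{\pm a,0\}$. The least such $\kappa\ge0$ is the *handicap*, and $\kappa=0$ is the monotone case. These matrices are $P_0$ [11], and the matrices of finite handicap are exactly the sufficient matrices [17]. We prove the following for both versions of the method.

1. There is one LCP with a sufficient $R_0$ matrix on which every choice of norm and parameters admits a nonconvergent run with $\mu_{k+1}=O(\mu_k^2)$ (Theorem 5.1). The starting point depends on these choices.
2. Under Hypothesis (A), all runs converge if $\bar\sigma=1/2$ and $\kappa\le1/4$, or if $\bar\sigma>1/2$ and $\kappa=0$ (Theorem 4.1).
3. For each $\bar\sigma<1/2$, convergence fails for some symmetric positive semidefinite $R_0$ matrix. When $\mu_0$ is small, it fails from an open set of starting points that includes the point $(0,q)$ suggested in [4] (Theorem 5.2).

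By the first two results, the method with $\bar\sigma=1/2$ has a critical handicap that is positive, finite and independent of the dimension. In interior-point theory, by contrast, a finite handicap usually affects only the constants.

The closest earlier results are positive ones for other algorithms. Gonzaga and Tapia [7] proved convergence of the Mizuno–Todd–Ye iterates for linear programs, and Bonnans and Gonzaga [3] treated a large class of interior-point methods for monotone LCP. Among smoothing methods, that of Huang, Qi and Sun [10] generates bounded sequences for $P_0$ problems with a nonempty bounded solution set. That of Sun and Huang [16] reaches a maximally complementary solution for sufficient matrices. Dai, Diao, Liu and Zhang [6] recently obtained polynomial complexity for a smoothing method for symmetric cone programs. None of these results decides the question for the method of [4].

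On the negative side, limit cycles are known for the plain Newton-min method [1], for BFGS [12] and for Frank–Wolfe [2]. A sharp parameter threshold is known for affine scaling [9].

Section 2 estimates the Newton step, and Section 3 recalls the algorithm. Section 4 proves the convergence results, and Section 5 constructs the examples.

Products, quotients and powers of vectors are taken componentwise. We write $e$ for the vector of ones, $|\cdot|$ for the $\infty$-norm, and $K$ for a constant that may change from line to line. For an index $j$ of $z\in\mathbb R^{2n}$, the complementary index is $j'=j\pm n$. A matrix is $P_0$ if its principal minors are nonnegative, and $R_0$ if LCP$(0,M)$ has only the zero solution. It is *column sufficient* if $x(Mx)\le0$ implies $x(Mx)=0$, and *sufficient* if both $M$ and $M^T$ are column sufficient.

## 2 NEWTON STEPS IN A NEIGHBORHOOD OF THE CENTRAL PATH

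Let $\mathcal S$ be the solution set, $\Lambda=\{(x,Mx+q):x\in\mathbb R^n\}$ and $L=\{(x,Mx):x\in\mathbb R^n\}$. Fix a norm with $n_l|x|\le\|x\|\le n_u|x|$, and let $\Phi(z,\mu)$ have components $\phi(x_i,y_i,\mu)$. The slices of the neighborhood in [4] are

$$\mathcal N(\beta,\mu)=\{z\in\Lambda:\ \Phi(z,\mu)\le0,\ \|\Phi(z,\mu)\|\le\beta\mu\}.$$

**Hypothesis (A):** The set $\bigcup_{0<\mu\le\mu_0}\mathcal N(\beta,\mu)$ is bounded for all $\beta,\mu_0>0$.

This holds for $R_0$ matrices and for strictly feasible monotone problems [4, Lemmas 2.1 and 2.2].

Given $z\in\Lambda$ and $\mu>0$, put

$$v=x-y,\qquad u=\tfrac12\big(\sqrt{v^2+4\mu^2}+v\big),\qquad s=\tfrac12\big(\sqrt{v^2+4\mu^2}-v\big),\qquad w=(u,s).$$

Then $w>0$, $w_jw_{j'}=\mu^2$ and $w=z-\frac12(\Phi,\Phi)$. In particular,

$$0\le w_j-z_j\le\beta\mu/(2n_l)\quad\text{for }z\in\mathcal N(\beta,\mu). \tag{2.1}$$

Since $\phi$ is positively homogeneous, the linearization of $\Phi$ at $(z,\mu)$ takes the value $2(sx^++uy^+-2\mu\mu^+e)/(u+s)$ at $(x^+,y^+,\mu^+)$. So the full Newton step aimed at $\mu^+=\theta\mu/2$ ends at the point $z[\theta]=(x[\theta],y[\theta])\in\Lambda$ satisfying

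$$\frac{z[\theta]_j}{w_j}+\frac{z[\theta]_{j'}}{w_{j'}}=\theta\quad\text{for all }j. \tag{2.2}$$

For a $P_0$ matrix this point exists and is unique. It is affine in $\theta$, and it depends on $z$ only through $v$.

The first lemma is in the spirit of the uniform bounds on scaled projections in [15].

**Lemma 2.1** *Let $M$ be a $P_*(\kappa)$ matrix. There is a constant $K$, depending only on $M$, with the following property. Let $w>0$ satisfy $w_jw_{j'}=\mu^2$ for all $j$, let $h\in L$, and set $m_j=\max\{w_j,w_{j'}\}$ and $c_j=h_j/w_j+h_{j'}/w_{j'}$. Then, for either choice of sign,*

$$\max_j\ m_j^{\pm1}\,|h_j|/w_j\le K\max_j\ m_j^{\pm1}|c_j|. \tag{2.3}$$

**Proof.** Call a set containing one index from each complementary pair a *basis* if the elements of $L$ are determined by their components outside it. Choose a basis that maximizes the product of its $w_j$. Exchanging names within pairs preserves (1.3), and there are finitely many bases. We may therefore assume that the chosen basis consists of the $y$ variables.

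Put $t_i=u_i/\mu$. Exchanging the pairs in a set $I$ gives another basis exactly when $\det M_{II}\ne0$. In that case maximality gives $\prod_{i\in I}t_i\le1$.

Suppose $M_{ik}\ne0$. If $M_{ii}M_{kk}\ne0$, then $t_i,t_k\le1$. Otherwise $i\ne k$, and $M_{ki}\ne0$, since (1.3) would fail on vectors supported on $\{i,k\}$ if $M_{ki}=0$. The principal minor on $\{i,k\}$ is then nonzero. In both cases $t_it_k\le1$. As $m_i=\mu\max\{t_i,1/t_i\}$, it follows that

$$t_it_k\le\min\{m_i/m_k,\ m_k/m_i\}.$$

Let $\hat M_{ik}=M_{ik}t_it_k$ and $D=\operatorname{diag}(m_1,\dots,m_n)$. The matrices $D^{\pm1}(I+\hat M)D^{\mp1}$ have uniformly bounded entries. Their determinants are at least $1$ because $\hat M$ is $P_0$, so their inverses are uniformly bounded. For $h=(h_x,h_y)$ we have $(I+\hat M)(h_x/u)=c$ and $h_y/s=c-h_x/u$, where $c=(c_1,\dots,c_n)$. This proves (2.3). ∎

**Lemma 2.2** *Let $M$ be a $P_*(\kappa)$ matrix, let $\mathcal S\ne\emptyset$, and fix $\beta$. The following hold for $z\in\mathcal N(\beta,\mu)$ and small $\mu$.*

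*(i) $|z[1]-z|\le K\mu$.*

*(ii) Let $z^*\in\mathcal S$ have support $B$. If $z_B\ge z^*_B/2$, then $|z[0]_j-z^*_j|\le K(|z_j|+\mu)^2$ for all $j$, where $K$ depends on $z^*$.*

**Proof.** (i) By Robinson's theorem on polyhedral multifunctions [14], $\operatorname{dist}(z,\mathcal S)\le K|\min\{x,y\}|$ for all $z\in\Lambda$ with $|\min\{x,y\}|$ sufficiently small. By (2.1), there is therefore $z^\circ\in\mathcal S$ with $|z^\circ-w|\le K_1\mu$, for a constant $K_1\ge1$.

Apply Lemma 2.1 to $h=z[1]-z^\circ$, for which $c_j=1-z_j^\circ/w_j-z^\circ_{j'}/w_{j'}$. If $w_j>K_1\mu$, then $z_j^\circ>0$ and $z^\circ_{j'}=0$, so $m_jc_j=w_j-z_j^\circ=O(\mu)$. If neither $w_j$ nor $w_{j'}$ exceeds $K_1\mu$, then both are at least $\mu/K_1$, and again $m_jc_j=O(\mu)$. The plus sign in (2.3) gives $|h|\le K\mu$.

(ii) Take $h=z[0]-z^*$. For $j\in B$ we have $|c_j|\le2$ and $m_j\ge z_j^*/2$. On pairs that do not meet $B$, $c_j=0$. The minus sign in (2.3) gives $|h_j|\le Kw_jm_j=K\max\{w_j^2,\mu^2\}$, and (2.1) completes the proof. ∎

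## 3 THE PREDICTOR-CORRECTOR ALGORITHM

Set $\bar\theta=2(1-\bar\sigma)$. In the notation of (2.2), the method reads as follows.

**The Algorithm** [4]

**Step 0** (Initialization). Choose $\bar\sigma,\alpha_1,\alpha_2\in(0,1)$, $z\in\Lambda$, $\mu>0$ and $\beta>2n_u$ such that $\Phi(z,\mu)<0$ and $\|\Phi(z,\mu)\|\le\beta\mu$.

**Step 1** (Predictor). Stop if $z[0]\in\mathcal S$. Otherwise test

$$\|\Phi(z[0],\nu)\|\le\beta\nu \tag{3.1}$$

for $\nu=\mu,\alpha_1\mu,\alpha_1^2\mu,\dots$ until the first failure. If some value passed, replace $(z,\mu)$ by $(z[0],\nu)$, where $\nu$ is the last value that passed.

**Step 2** (Corrector). Replace $(z,\mu)$ by $\big(z+\lambda(z[\bar\theta]-z),\,(1-\bar\sigma\lambda)\mu\big)$, with the largest $\lambda\in\{1,\alpha_2,\alpha_2^2,\dots\}$ for which the new pair satisfies $\|\Phi\|\le\beta\mu$. Return to Step 1.

We call this *Version I*. *Version II* is the one-factorization modification in [4, Section 3]. It makes the replacement in Step 1 only if $\nu<\mu$, and in that case it skips Step 2.

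**Remarks.**

- We write $(z^k,\mu_k)$ for the pair at the start of iteration $k$. Each replacement is a *move*, and $(z_t,\nu_t)$ denotes the pair after $t$ moves. A run that stops is counted as convergent.

- If $M$ is $P_0$, all moves are well defined and $z_t\in\mathcal N(\beta,\nu_t)$ [4, Theorem 3.1]. If (A) also holds, then in an infinite run $\nu_t\to0$, and $\{z_t\}$ is bounded with all accumulation points in $\mathcal S$ [4, Theorem 4.3].

- The last statement includes Version II. If $\nu_t$ had a positive limit, all late moves would be correctors. By compactness, the residual at steplength $\lambda$ would be at most $(1-\lambda)\beta\nu_t+K\lambda^2$. The steplengths would then be bounded away from zero, a contradiction.

## 4 CONVERGENCE

In the monotone case, the logarithmic barrier of a face of $\mathcal S$ will serve as a potential. That argument needs an exact orthogonality relation, which is lost when $\kappa>0$. We then compare two consecutive predictor steps by means of the following inequality.

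**Lemma 4.1** *Let $\psi(r)=2(r-1-\log r)$. For $r,\tilde r>0$ and $T=(r-1)(r-\tilde r/r)$,*

$$\min\{T,2T\}+\psi(\tilde r)-\psi(r)\ge\frac{r(r-1)^2}{1+r}.$$

**Proof.** Put $p=\tilde r/r$. First,

$$2T+\psi(\tilde r)-\psi(r)=2(r-1)^2+\psi(p)\ge2(r-1)^2.$$

Second, $T+\psi(\tilde r)-\psi(r)=r^2-3r+(1+r)p-2\log p$. This is least at $p=2/(1+r)$, where it equals $(r-1)(r-2)+2\log\frac{1+r}2$. Since $\log\frac{1+r}2\ge\frac{r-1}{r+1}$, this value is at least $r(r-1)^2/(1+r)$. ∎

**Theorem 4.1** (Convergence of the Iterates) *Let $M$ be a $P_*(\kappa)$ matrix and let Hypothesis (A) hold. A run converges to a solution of LCP$(q,M)$ in each of the following cases:*

*(i) either version is used, $\bar\sigma=1/2$ and $\kappa\le1/4$;*

*(ii) Version II is used, $\kappa\le1/4$ and $\mu_{k+1}/\mu_k\to0$;*

*(iii) either version is used, $\bar\sigma>1/2$ and $\kappa=0$.*

**Proof.** Consider an infinite run. Since $z[\theta]=\theta z[1]+(1-\theta)z[0]$, each move has the form

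$$z_{t+1}=z_t+\tau_t(z_t[0]-z_t)+\epsilon_t. \tag{4.1}$$

A predictor has $\tau_t=1$ and $\epsilon_t=0$. A corrector has $\tau_t=\lambda(2\bar\sigma-1)$ and, by Lemma 2.2(i), $|\epsilon_t|\le K(\nu_t-\nu_{t+1})$ for large $t$. In case (ii) there are only finitely many correctors. Hence in all cases $\sum_t|\epsilon_t|<\infty$, and $\tau_t\in[0,1]$ for large $t$.

Let $\Omega\subset\mathcal S$ be the compact set of accumulation points of $\{z_t\}$. Lemma 2.2(ii), applied near each point of $\Omega$, shows that $\{z_t[0]\}$ is bounded.

*All points of $\Omega$ have the same support.* Let $B$ be minimal under inclusion among their supports, and put $\varrho(z)=\max_{j\notin B}|z_j|$. Every point of the compact set $\Omega_B=\{z\in\Omega:\varrho(z)=0\}$ has support exactly $B$. By Lemma 2.2(ii),

$$\varrho(z_t[0])\le K(\varrho(z_t)+\nu_t)^2 \tag{4.2}$$

whenever $t$ is large and $z_t$ lies in a certain neighborhood of $\Omega_B$.

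There is $\delta>0$ such that, for large $t$, the inequality $\varrho(z_t)\le\delta$ places $z_t$ in that neighborhood. Otherwise some accumulation point with $\varrho=0$ would lie outside $\Omega_B$. After decreasing $\delta$, (4.1) and (4.2) give, for such $t$,

$$\varrho(z_{t+1})\le\max\{\varrho(z_t),\nu_t\}+|\epsilon_t|.$$

Now $\liminf\varrho(z_t)=0$, $\nu_t\downarrow0$ and $\sum|\epsilon_t|<\infty$. Induction from a sufficiently late time at which $\varrho(z_t)$ is small shows that $\varrho(z_t)\to0$. Thus $\Omega=\Omega_B$ and $\varrho(z_t[0])\to0$. If $B=\emptyset$, then $z_t\to0$, so assume $B\neq\emptyset$.

*A limiting form of (1.3).* Define the subspaces

$$\mathcal F=\{f_B: f\in L,\ f_j=0\text{ for }j\notin B\},\qquad \mathcal E=\{(h_{j'})_{j\in B}:h\in L\}.$$

The set $B$ contains no complementary pair. Applying (1.3) to $h-Nf$, dividing by $N$ and letting $N\to\infty$ yields

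$$\sum_{j\in B}(f_j\eta_j)^+\le(1+4\kappa)\sum_{j\in B}(f_j\eta_j)^-\qquad(f\in\mathcal F,\ \eta\in\mathcal E). \tag{4.3}$$

Fix $z^*\in\Omega$ and take $h=(z^*-z_t[0])/\nu_t^2$. By (2.2), $h_{j'}=z_t[0]_j/w_j^2$ for $j\in B$. So every accumulation point $(a,b)$ of the pairs $\big((z_t)_B,\,z_t[0]_B\big)$ satisfies

$$a>0,\qquad b-a\in\mathcal F,\qquad b/a^2\in\mathcal E. \tag{4.4}$$

*Cases (i) and (ii).* The corrector moves have finite total length. We may therefore assume that there are infinitely many predictor moves. Let $\Gamma$ be the compact set of accumulation points $(a,b)$ taken along the predictor times. Every point of $\Omega$, restricted to $B$, is the first entry of a pair in $\Gamma$. Moreover, if $(a,b)\in\Gamma$, then passing to the next predictor time shows that $(b,\tilde b)\in\Gamma$ for some $\tilde b$. In particular, $b>0$ and $\tilde b>0$.

Choose $(a,b)\in\Gamma$ to maximize $\sum_j\psi(b_j/a_j)$, and put $r=b/a$ and $\tilde r=\tilde b/b$. Use (4.3) with $f=b-a$ and $\eta=b/a^2-\tilde b/b^2$. The products are

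$$T_j=f_j\eta_j=(r_j-1)(r_j-\tilde r_j/r_j).$$

Since $1+4\kappa\le2$, we obtain $\sum_j\min\{T_j,2T_j\}\le0$. Maximality and Lemma 4.1 now give

$$0\ge\sum_j\big(\psi(\tilde r_j)-\psi(r_j)\big)\ge\sum_j\frac{r_j(r_j-1)^2}{1+r_j}.$$

Hence $r=e$, the maximum is zero, and every pair in $\Gamma$ has the form $(a,a)$.

For two such pairs $(a,a)$ and $(\hat a,\hat a)$, take $f=\hat a-a$ and $\eta=1/a-1/\hat a$. All products $f_j\eta_j$ are nonnegative, so by (4.3) they vanish. Thus $a=\hat a$, and $\Omega$ is a single point.

*Case (iii).* Now (4.3), applied to $\pm f$, says that $\mathcal F\perp\mathcal E$. For any pair in (4.4), the ratio $r=b/a$ therefore satisfies

$$\sum_j(r_j-1)=-\sum_j(r_j-1)^2. \tag{4.5}$$

Let $P(z)=\sum_{j\in B}\log z_j$. If $r=e$, then $1/a\perp\mathcal F$. By strict concavity, $a$ then corresponds to the unique maximizer of $P$ on $\Omega$.

Suppose $\Omega$ has more than one point. We can then choose $P_1>\min_\Omega P$ such that $r\ne e$ for every pair (4.4) arising at a point with $P\le P_1$. By compactness, (4.1), (4.5) and concavity, there is $c>0$ such that

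$$P(z_{t+1})\le P(z_t)-c\tau_t+K|\epsilon_t|$$

for all large $t$ with $P(z_t)\le P_1$. Start at a late time $t_0$ with $P(z_{t_0})+K\sum_{t\ge t_0}|\epsilon_t|\le P_1$. The inequality then holds for all $t\ge t_0$. As $P(z_t)$ is bounded below, $\sum\tau_t<\infty$. By (4.1) the run converges, a contradiction. ∎

## 5 NONCONVERGENCE

The examples are built in two stages. We first find periodic orbits of a limiting iteration on the solution set, and then show that actual runs follow them.

A *model* consists of an affine map $\ell(\xi)=\bar x+V\xi$ and a matrix $W$, where $V,W\in\mathbb R^{n\times d}$ have rank $d$, such that

- $\ell(\xi)>0$ for some $\xi$, and $\operatorname{range}V\cap\mathbb R^n_+=\{0\}$;
- $\operatorname{range}V$ and $\operatorname{range}W$ have the same set of sign vectors.

Direct products of models are models.

If $D$ is a positive diagonal matrix and $\xi\ne0$, choose $\xi'$ so that $W\xi'$ has the signs of $V\xi$. Then $\xi'^TW^TDV\xi>0$, so $W^TDV$ is nonsingular. For $v>0$ we may therefore define $T_\theta v\in\mathbb R^d$ and the map $G_\theta$ by

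$$W^T\,\frac{\ell(T_\theta v)-\theta v}{v^2}=0,\qquad G_\theta(\xi)=T_\theta\,\ell(\xi). \tag{5.1}$$

The map $G_\theta$ is affine in $\theta$, and $G_1$ is the identity. When $W=V$, the map $G_0$ is the reweighted least-norm iteration FOCUSS of [8]. All orbits below, including their intermediate points, are required to lie in $\{\ell>0\}$.

We say that $(M,q)$ *realizes* the model if $M$ is $P_0$, $\ker M=\operatorname{range}V$, $\ker M^T=\operatorname{range}W$ and $q=-M\bar x$. Each point $(\ell(\xi),0)$ with $\ell(\xi)>0$ is then a strictly complementary solution.

Part (ii) of the next lemma is an analogue of the generalized Birch theorem in [13], which uses the same sign condition.

**Lemma 5.1** *(i) Every model is realized by a sufficient $R_0$ matrix.*

*(ii) Every model has a center, that is, a point of $\{\ell>0\}$ fixed by all $G_\theta$.*

**Proof.** (i) Split the rows into sets $I,J$ with $V_I$ square and nonsingular. The sign condition makes $W_I$ nonsingular too. Put $\tilde V=V_JV_I^{-1}$, $\tilde W=W_JW_I^{-1}$ and

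$$M=\begin{bmatrix}-\tilde W&\mathrm{Id}\end{bmatrix}^T\begin{bmatrix}-\tilde V&\mathrm{Id}\end{bmatrix}.$$

This matrix has the required kernels.

Suppose $y=Mx$ and $xy\le0$. The vector $x'=x-(0,y_J)$ lies in $\operatorname{range}V$ and satisfies $x'y\le0$. Some vector in $\operatorname{range}W$ has the signs of $x'$, and it is orthogonal to $y$. Hence $x'y=0$. On $J$ this reads $y_J^2=x_Jy_J\le0$, so $y_J=0$ and $y_I=-\tilde W^Ty_J=0$.

Thus $M$ is column sufficient, and the same argument applies to $M^T$. A solution of LCP$(0,M)$ has $y=0$, and so $x\in\operatorname{range}V\cap\mathbb R^n_+=\{0\}$.

(ii) The map $g(\xi)=W^T(1/\ell(\xi))$ has nonsingular derivative on the bounded open set $\{\ell>0\}$, so its image is open.

Let $\xi$ tend to a boundary point. Any limit $\eta$ of the normalized vectors $1/\ell(\xi)$ is nonzero, nonnegative and supported on the rows that vanish there. Some vector in $\operatorname{range}V$ is positive on those rows, and hence so is some vector in $\operatorname{range}W$. Therefore $W^T\eta\neq0$ and $|g(\xi)|\to\infty$.

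The image is thus closed, and it equals $\mathbb R^d$. A zero of $g$ is a center. ∎

**Lemma 5.2** *Let $(M,q)$ realize a model, and fix $\bar v>0$. For each $\theta$, the point $z[\theta]$ extends to a smooth function of $(v,\mu^2)$ near $(\bar v,0)$, and*

$$z[\theta]=(\ell(T_\theta v),0)+O(\mu^2). \tag{5.2}$$

*The following hold for $v$ near $\bar v$ and $\mu$ small, uniformly in $\beta>2n_u$.*

*(i) If $\ell(T_0\bar v)>0$, then Step 1 does not stop, and both versions make a predictor move whose new parameter satisfies $\beta\mu^+\le K\mu^2$. More precisely, put $c(v,\mu)=2\|x[0]/u^2\|$. A value $\nu\le\mu$ passes (3.1) if $\beta\nu\ge(1+K\mu)c\mu^2$, and it fails if $\beta\nu\le(1-K\mu)c\mu^2$.*

*(ii) If $\ell(T_0\bar v)$ has a negative component and $\beta\mu$ is small, then Step 1 makes no move.*

*(iii) If $\ell(T_{\bar\theta}\bar v)>0$, then a corrector from this point takes $\lambda=1$.*

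**Proof.** Let the columns of $Y$ be a basis of a complement of $\operatorname{range}V$. Write $x[\theta]=\ell(\xi)+\mu^2Y\chi$, so that $y[\theta]=\mu^2MY\chi$. Equation (2.2) becomes

$$\frac{\ell(\xi)+\mu^2Y\chi}{u^2}+MY\chi=\frac{\theta}{u}.$$

Here $u$ is smooth in $(v,\mu^2)$ and equals $v$ at $\mu=0$. The columns of $MY$ are a basis of $\ker W^T$. So at $\mu=0$ this linear system in $(\xi,\chi)$ is nonsingular and gives $\xi=T_\theta v$. This proves smoothness and (5.2).

If $a-b$ is positive and bounded away from zero, then $\phi(a,b,\nu)=2b+O(\nu^2)$. In (i) we have $y[0]=-\mu^2x[0]/u^2\ne0$, so $\|\Phi(z[0],\nu)\|=c\mu^2+O(\nu^2)$, and the assertions follow. In (iii) the residual of the full step is $O(\mu^2)$, which is less than $\beta(1-\bar\sigma)\mu$. Part (ii) follows from $\phi(a,b,\mu)\le2\min\{a,b\}$. ∎

The next lemma assumes no stability of the orbit. Its proof combines the classical Lyapunov–Perron argument with a choice of $\mu_0$ that avoids the discontinuities of the backtracking rule.

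**Lemma 5.3** *Let $(M,q)$ realize a model, and fix the norm, $\beta>2n_u$, $\bar\sigma$, $\alpha_1$ and $\alpha_2$. Let $(\theta_t)_{t\ge0}$ be $0,\bar\theta,0,\bar\theta,\dots$ for Version I and $0,0,\dots$ for Version II. For every periodic orbit $\xi^{t+1}=G_{\theta_t}(\xi^t)$, there is a run with*

$$z_t-(\ell(\xi^t),0)\to0\qquad\text{and}\qquad\mu_{k+1}=O(\mu_k^2).$$

**Proof.** Extend $\xi^t$ and $\theta_t$ periodically to $t=-1$, and put $\bar v_t=\ell(\xi^t)$.

*The smoothing parameters.* We prescribe these in advance. Let $\nu_{-1}=\nu_0$. At corrector times $t\ge0$ let $\nu_{t+1}=(1-\bar\sigma)\nu_t$. At predictor times $t\ge0$ let

$$\nu_{t+1}=\alpha_1^{\lfloor b_t\rfloor}\nu_t,\qquad b_t=\frac{\log\big(c(\bar v_t,0)\nu_t/\beta\big)}{\log\alpha_1}.$$

Modulo $1$, the number $b_t$ equals $\log\nu_0/\log\alpha_1$ plus a number independent of $\nu_0$. Since $\sum_{t\ge0}\frac1{2(t+1)^2}<1$, some residue of $\log\nu_0/\log\alpha_1$ gives

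$$\operatorname{dist}(b_t,\mathbb Z)\ge\frac1{4(t+1)^2}\quad\text{at all predictor times}. \tag{5.3}$$

Fix this residue. We may still take $\nu_0$ arbitrarily small.

*The points.* Let $F_t(v,\mu)=x[\theta_t]-y[\theta_t]$ and $A_t=\partial_vF_t(\bar v_t,0)$. Let $N$ be a common period of $\xi^t$ and $\theta_t$, and let $A$ be the product of the $A_t$ over one period. Choose $\rho\in(0,1)$ so that $A$ has no eigenvalue of modulus $\rho^N$. For small $\nu_0$ we have $\nu_t\le\nu_0\rho^t$.

Give sequences $(\delta_t)_{t\ge-1}$ the norm $\sup_t\rho^{-t}|\delta_t|$. The operator $(\delta_t)\mapsto(\delta_{t+1}-A_t\delta_t)$ has a bounded right inverse. To construct it, pass to the $N$-step recursion. Sum this forward on the spectral subspace of $A$ for moduli below $\rho^N$, and backward from infinity on the complementary spectral subspace. Then fill in the intermediate times.

The remainder $F_t(\bar v_t+\delta_t,\nu_t)-\bar v_{t+1}-A_t\delta_t$ has sequence norm $O(\nu_0^2)$ at $\delta=0$. On a ball of radius $O(\nu_0^2)$ its Lipschitz constant is $O(\nu_0^2)$. The contraction principle therefore gives a sequence with

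$$v_{t+1}=F_t(v_t,\nu_t),\qquad|v_t-\bar v_t|\le K\nu_0^2\rho^t.$$

For $t\ge-1$, let $z_{t+1}$ be the point $z[\theta_t]$ belonging to $(v_t,\nu_t)$.

*These pairs form a run.* By (2.2), the components of $z_0$ satisfy $x_iy_i\le\theta_{-1}^2\nu_0^2/4<\nu_0^2$, so $\Phi(z_0,\nu_0)<0$. Also $\|\Phi(z_0,\nu_0)\|=O(\nu_0^2)$. Thus $(z_0,\nu_0)$ is allowed in Step 0.

The correctors take full steps by Lemma 5.2(iii). At a predictor time, both thresholds for $\nu$ in Lemma 5.2(i) equal $\alpha_1^{b_t}\nu_t\,(1+O(\nu_0\rho^t))$. Since $(t+1)^2\rho^t$ is bounded, (5.3) shows that for small $\nu_0$ the backtracking returns exactly $\nu_{t+1}$ at every such time. The conclusions follow from (5.2) and Lemma 5.2(i). ∎

We now construct periodic orbits. The variables form a ring in which each one oscillates slightly out of phase with its neighbor. The phase changes by $\pi$ around the ring, and this sign reversal is what makes the matrix sufficient.

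**Lemma 5.4** *For every $\theta\in[0,2]$ with $\theta\ne1$, there is a model in which $G_\theta\circ G_0$ has a point of exact period $2$ at which $1$ is not an eigenvalue of the derivative of $(G_\theta\circ G_0)^2$.*

**Proof.** Let $t$ run modulo $4$, with $(\theta_t)=(0,\theta,0,\theta)$, and let $C=\{\pm3,\pm4,\dots,\pm8\}$. For $a=(a^t)\in[-2,2]^4$, define the $4\times12$ matrix

$$Q(a)_{t,c}=\frac{1-\theta_t}{c+a^t}+\frac{a^{t+1}-a^t}{(c+a^t)^2},\qquad c\in C.$$

Since $C=-C$, we have $Q(-a)e=-Q(a)e$. Put $a(\vartheta)^t=\cos(\vartheta+t\pi/2)$.

*The matrix $Q(a(\vartheta))$ has rank $4$ for every $\vartheta$.* A combination of its rows is a rational function of $c$ with numerator of degree at most $7$. If it vanishes on $C$, it vanishes identically. It is therefore enough to check that rows sharing a pole are independent.

At most two rows share a pole. If $a^t=a^{t+1}$, the two double-pole coefficients are $0$ and $-2a^t\ne0$. If $a^t=a^{t+2}$, they are $1$ and $-1$, and the two simple-pole coefficients agree. All simple-pole coefficients are nonzero, so the rows are independent in both cases.

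By compactness, there is $\delta>0$ such that, for every $\vartheta$, each vector within $\delta$ of $Q(a(\vartheta))e$ equals $Q(a(\vartheta))\omega$ for some $\omega>0$.

Let $a_j=a(\vartheta_0+j\pi/d)$, where $\vartheta_0$ is chosen so that each $a_j$ has four distinct entries. Note that $a_{j+d}=-a_j$. For large $d$ and small $\varepsilon>0$, there are positive vectors $\omega_1,\dots,\omega_d$ with

$$Q(a_j)\omega_j+\varepsilon Q(a_j-\varepsilon a_{j+1})e-Q(a_{j-1}-\varepsilon a_j)e=0,\qquad j=1,\dots,d. \tag{5.4}$$

*The model.* Take variables $\xi_1,\dots,\xi_d$, with the convention $\xi_{j+d}=-\xi_j$. For each $j\in\{1,\dots,d\}$ and $c\in C$, introduce the following two rows.

| component of $\ell(\xi)$ | component of $W\xi$ |
|---|---|
| $\operatorname{sgn}(c)\,(c+\xi_j)$ | $\operatorname{sgn}(c)\,\omega_{jc}\,\xi_j$ |
| $\operatorname{sgn}(c)\,(c+\xi_j-\varepsilon\xi_{j+1})$ | $\operatorname{sgn}(c)\,(\varepsilon\xi_j-\xi_{j+1})$ |

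Both $V$ and $W$ have rank $d$, $\ell(0)>0$, and $V\xi\ge0$ forces $\xi=0$.

For the sign condition, it suffices to show that the set of sign vectors of $(\xi_j,\ \xi_j-g\xi_{j+1})_{j=1}^d$ does not depend on $g>0$. Given $\xi$, there is $k$ with $\xi_k\xi_{k+1}\le0$, because $\xi_{d+1}=-\xi_1$. To pass from $g$ to $g'$, multiply $\xi_{k+i}$ by $(g/g')^i$ for $i=1,\dots,d$. This preserves the signs of all variables and of $d-1$ of the differences. The sign of the remaining difference is determined by the signs of $\xi_k$ and $\xi_{k+1}$.

For this model, the equations (5.1) for the four steps $\xi^{t+1}=G_{\theta_t}(\xi^t)$, evaluated at $\xi_j^t=a_j^t$, are exactly (5.4). For $j=1$ this uses $Q(-a)e=-Q(a)e$. Since $\xi^2=-\xi^0\ne\xi^0$, we have a point of exact period $2$.

*Removing the eigenvalue $1$.* Put $g_j(r)=\sum_c\omega_{jc}/(c+r)$. Then

$$(Q(a_j)\omega_j)_t=(1-\theta_t)g_j(a_j^t)-(a_j^{t+1}-a_j^t)\,g_j'(a_j^t).$$

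The numerator of $g_j$ has degree at most $11$. So the twelve values of $g_j,g_j',g_j''$ at the four points $a_j^t$ are linear coordinates for $\omega_j$. We may therefore change the numbers $g_j''(a_j^t)$ independently by small amounts, keeping the other values, the equations (5.4) and the positivity of $\omega_j$.

Consider the Jacobian of the $4d$ orbit equations with respect to the $4d$ unknowns $\xi_j^t$. A change in $g_j''(a_j^t)$ affects only its diagonal entry $(j,t)$, with the nonzero coefficient $a_j^t-a_j^{t+1}$. We can thus add a small multiple of the identity and make this Jacobian nonsingular. An eigenvector of the derivative of the return map with eigenvalue $1$ would give a nonzero element of its kernel. ∎

**Theorem 5.1** (Failure for All Parameters) *There are a sufficient $R_0$ matrix $M$ and a vector $q$ with the following property. For either version, every norm, every $\beta>2n_u$ and all $\bar\sigma,\alpha_1,\alpha_2\in(0,1)$, some starting pair allowed in Step 0 generates an infinite run such that*

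*(i) $\mu_k\to0$ and $\mu_{k+1}=O(\mu_k^2)$;*

*(ii) $\{z^k\}$ has at least two accumulation points, all of which are strictly complementary solutions.*

**Proof.** We claim that each $\theta\in[0,2]$ has a neighborhood and a model such that, for all $\theta'$ in the neighborhood, $G_{\theta'}\circ G_0$ has a periodic point that is not fixed.

For $\theta\ne1$ this follows from Lemma 5.4 and the implicit function theorem. For $\theta=1$, use the model that Lemma 5.4 provides for $\theta=0$. There $G_1\circ G_0=G_0$ has a point of period $4$, and $1$ is not an eigenvalue of the derivative of $G_0^4$. The implicit function theorem applies again.

Cover $[0,2]$ by finitely many of these neighborhoods. Form the product of the corresponding models, including the one for $\theta=0$, and realize it by Lemma 5.1(i).

For Version I, take the periodic orbit in a factor whose neighborhood contains $\bar\theta$. For Version II, take the orbit of period $4$ of $G_0$ in the factor for $\theta=0$. Keep all other factors at their centers, and apply Lemma 5.3. ∎

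**Corollary 5.1** (A Critical Handicap) *Fix $\bar\sigma=1/2$ and either version. Let $\kappa^*$ be the supremum of those $\kappa$ for which all runs converge on all $P_*(\kappa)$ problems satisfying (A), in all dimensions. Then $1/4\le\kappa^*<\infty$.*

**Proof.** The lower bound is Theorem 4.1(i). The problem in Theorem 5.1 satisfies (A), and its matrix has finite handicap by [17]. ∎

When $\bar\sigma<1/2$, the coefficient $\tau_t$ of a corrector in (4.1) is negative, so a corrector can undo a predictor. In this range even a monotone problem can have attracting cycles.

**Theorem 5.2** (Failure for Monotone Problems) *Let $0<\bar\sigma<1/2$ and let $m\ge2$ be an integer. There is a strictly feasible LCP with a symmetric positive semidefinite $R_0$ matrix and the following property. For every norm and all $\alpha_1,\alpha_2$, there are $\bar\mu>0$ and a relatively open set $U\subset\Lambda$, containing both $(0,q)$ and a solution, such that every run with $z^0\in U$ and $\mu_0\le\bar\mu$ satisfies:*

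*(i) in Version I, $\{z^k\}$ has exactly $m$ accumulation points and $\mu_{k+1}=O(\mu_k^2)$;*

*(ii) in Version II, $\{z^k\}$ has exactly $2m$ accumulation points and $\mu_{k+2}=O(\mu_k^2)$.*

*Here $\beta$ may be any value allowed in Step 0.*

**Proof.** Put $\gamma=\bar\theta-1\in(0,1)$. For affine functions $\ell_i$ with gradients $a_i$, weights $\omega_i>0$ and a vector $c$, temporarily define $\xi^+=G_\theta(\xi)$ by

$$\sum_i\omega_ia_i\,\frac{\ell_i(\xi^+)-\theta\ell_i(\xi)}{\ell_i(\xi)^2}=(1-\theta)c. \tag{5.5}$$

Call a cycle *attracting* if the derivative of its return map has spectral radius less than $1$. Attracting cycles persist under $C^1$-small perturbations.

*Step 1: a corrector that undoes the predictor.* In $\mathbb R^2$, with unit vectors $e_1,e_2$, we seek an attracting cycle with $G_0(0)=e_1$ and $G_{\bar\theta}(e_1)=0$.

Normalize $\ell_i(e_1)=1$, and put $\rho_i=1/\ell_i(0)$ and $N_i=\omega_ia_ia_i^T$. Any positive $\rho_i\ne1$ can be combined with any rank-one $N_i\succeq0$ such that $N_ie_1\ne0$. Define

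$$(E,H_0,H_1,S_0,S_1)=\sum_i\Big((\gamma\rho_i^2+\gamma\rho_i-1)N_ie_1,\ \rho_i^2N_i,\ N_i,\ 2\rho_i^3N_i,\ (2/\rho_i-\bar\theta)N_i\Big).$$

Eliminating $c$ from the two instances of (5.5) shows that they hold for some $c$ exactly when $E=0$. Differentiating (5.5) shows that the return map then has derivative $H_1^{-1}S_1H_0^{-1}S_0$.

These tuples form a convex cone $\mathcal K$. Its closure allows all $\rho_i>0$ and all $N_i\succeq0$. The closure also allows any positive semidefinite matrix to be added to $S_0$ alone or to $S_1$ alone, as one sees by rescaling a term and letting $\rho_i\to\infty$ or $\rho_i\to0$.

Let $\rho_*$ be the positive root of $\gamma\rho^2+\gamma\rho=1$. Start from the two terms $(\rho_*,e_1e_1^T)$ and $(\hat\rho,e_2e_2^T)$, with $\hat\rho>\max\{\rho_*,2/\bar\theta\}$. Then

$$E=0,\qquad H_1=I,\qquad H_0=\operatorname{diag}(\rho_*^2,\hat\rho^2),$$

and $S_1$ is diagonal with negative second entry.

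For $b=(b_1,1)^T$ with $b_1$ large, $bb^T\succeq S_1$. Increase $S_1$ to $bb^T$. The vectors $b$ and $H_0^{-1}b$ are independent, so they are orthogonal with respect to some positive definite matrix. Increase $S_0$ to a large multiple of that matrix. The derivative $bb^TH_0^{-1}S_0$ now has rank one and trace zero, so it is nilpotent.

Approximate this tuple by an element of $\mathcal K$. The projection of $\mathcal K$ to the entry $E$ is all of $\mathbb R^2$, so adding a small element of $\mathcal K$ restores $E=0$. This gives the attracting cycle. Since $H_0\ne\rho_*^2H_1$ still holds, we may assume $\rho_1\notin\{1,\rho_*\}$.

*Step 2: period $m$.* Add a third variable $\zeta$ and the function $\zeta$ with weight $\varepsilon$. Replace $\ell_1$ by $\ell_1-\varepsilon k_1\zeta/\omega_1$, and give $c$ the third component $\varepsilon k_0$. Divide the third equation of (5.5) by $\varepsilon$.

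As $\varepsilon\to0$, the maps converge locally in $C^1$ to triangular maps whose first two components are those of Step 1. Over the cycle of Step 1, the predictor and corrector act by $\zeta\mapsto K_0\zeta^2$ and $\zeta\mapsto\bar\theta\zeta+K_1\zeta^2$, where

$$K_0=\rho_1^2k_1+k_0,\qquad K_1=(1/\rho_1-\bar\theta)k_1-\gamma k_0.$$

This linear system has determinant $-(1-1/\rho_1)(\gamma\rho_1^2+\gamma\rho_1-1)\ne0$. So for any $a\in(0,1)$ we can arrange $K_0=4a/\bar\theta$ and $K_1=-4a/K_0^2$. The composite map is then

$$p_a(\zeta)=4a\zeta^2(1-\zeta^2),$$

which maps $(0,1)$ into itself and has critical point $\zeta_*=1/\sqrt2$.

A standard intermediate value argument gives every period. Let $a^{(j)}$ be the largest $a\in[\zeta_*,1]$ with $p_a^j(\zeta_*)=\zeta_*$, so that $a^{(1)}=\zeta_*$. We have $p_a^{j+1}(\zeta_*)=0$ at $a=1$. On the other hand, $p_a^{j+1}(\zeta_*)>\zeta_*$ for $a$ slightly above $\zeta_*$ if $j=1$, and at $a=a^{(j)}$ if $j\ge2$. By induction, all $a^{(j)}$ exist, are less than $1$ and increase strictly.

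For $a=a^{(m)}$, the critical point therefore has exact period $m$, and its multiplier is zero. For small $\varepsilon$, the map $G_{\bar\theta}\circ G_0$ has an attracting cycle of exact period $m$.

*Step 3: a model.* Replace $c$ in (5.5) by zero, and add the function $1-c^T\xi/R$ with a large weight $R$. Add also, with small weights, the six slack functions of a coordinate box that contains the cycle in its interior and has the face $\xi_1=2$. Then perturb all weights to rational numbers. Each change is $C^1$-small, so the attracting cycle persists.

Scale the weights to even integers, and list each function as often as its weight. With $W=V$ this is a model, and (5.5) becomes (5.1).

In Step 1 we have $G_0(e_1)=(1+1/\gamma)e_1$, because $G_\theta$ is affine in $\theta$ and $G_1$ is the identity. Since $1+1/\gamma>2$, the map $G_0$ sends each cycle point at which a corrector is due outside the closed box.

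*Step 4: the matrix.* Let $\hat\xi$ be a cycle point at which a corrector is due, and let $\hat x=\ell(\hat\xi)$. On one copy of the six box rows, set $\tilde v_i=\delta\sqrt{\hat x_i}$. The remaining rows contain another copy of the box, so their gradients span $\mathbb R^3$ and admit a strictly positive linear dependence. Correcting this dependence by $O(\delta)$ completes $\tilde v$ to a positive vector with $V^T\tilde v=0$.

The point $T_0\tilde v$ minimizes $\sum_i(\ell_i(\xi)/\tilde v_i)^2$. As $\delta\to0$, it tends to the minimizer of $\sum\ell_i(\xi)^2/\hat x_i$, where the sum is over the six chosen rows. That minimizer is $\hat\xi$, because their gradients sum to zero.

Fix a small $\delta$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}V+\mathbb R\hat x)^\perp$, and put

$$M=\frac{\tilde v\tilde v^T}{\tilde v^T\hat x}+\Pi,\qquad q=-M\hat x=-\tilde v.$$

Then $M\succeq0$ has kernel $\operatorname{range}V$, so it is $R_0$ and realizes the model. The point $(2\hat x,\tilde v)$ is strictly feasible, and at $(0,q)$ we have $x-y=\tilde v$.

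*Step 5: the runs.* The return map of the steps $v\mapsto\ell(T_\theta v)$ has the same nonzero multipliers as the cycle. It is therefore a local contraction in a suitable norm. These steps do not depend on $M$, so $\delta$ can be chosen to place $\ell(T_0\tilde v)$ well inside a trapping neighborhood.

Let $U$ be the union of small neighborhoods of $(0,q)$ and of the solution belonging to a cycle point at which a predictor is due. For small $\mu_0$, Lemma 5.2(i) shows that the first move is a predictor, after which $\beta\mu\le K\mu_0^2$.

By Lemma 5.2, both versions then alternate full correctors with predictors while they remain near the cycle. For Version II this uses Step 3 and Lemma 5.2(ii). The errors in (5.2) are uniformly small and tend to zero, so the run stays near the cycle and converges to it.

Version I records every second point of the cycle, and Version II records all $2m$ points. These are distinct, since the period is exactly $m$ and $\xi_1$ alternates between values near $0$ and near $1$. The rates follow from Lemma 5.2(i). ∎

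**Remarks.**

- Theorems 4.1 and 5.2 show that all runs converge on all monotone problems satisfying (A) if and only if $\bar\sigma\ge1/2$.

- Theorem 5.1 provides particular starting points and makes no claim that the cycles are stable. We have not estimated the dimension or the handicap of its matrix.

- The exact value of $\kappa^*$ remains open. So does the question of whether some positive handicap, independent of the dimension, guarantees convergence of all runs when $\bar\sigma>1/2$.

## References

[1] I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program., 134 (2012), pp. 349–364.

[2] J. Bolte, C. W. Combettes and E. Pauwels, *The iterates of the Frank–Wolfe algorithm may not converge*, arXiv:2202.08711.

[3] J. F. Bonnans and C. C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Math. Oper. Res., 21 (1996), pp. 1–25.

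[4] J. V. Burke and S. Xu, *A non-interior predictor-corrector path-following method for LCP*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, M. Fukushima and L. Qi, eds., Kluwer, 1998, pp. 45–63.

[5] J. V. Burke and S. Xu, *A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem*, Math. Program., 87 (2000), pp. 113–130.

[6] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376.

[7] C. C. Gonzaga and R. A. Tapia, *On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set*, SIAM J. Optim., 7 (1997), pp. 47–65.

[8] I. F. Gorodnitsky and B. D. Rao, *Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm*, IEEE Trans. Signal Process., 45 (1997), pp. 600–616.

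[9] L. A. Hall and R. J. Vanderbei, *Two-thirds is sharp for affine scaling*, Oper. Res. Lett., 13 (1993), pp. 197–201.

[10] Z.-H. Huang, L. Qi and D. Sun, *Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP*, Math. Program., 99 (2004), pp. 423–441.

[11] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, Berlin, 1991.

[12] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, arXiv:1309.7922.

[13] S. Müller and G. Regensburger, *Generalized mass action systems: complex balancing equilibria and sign vectors of the stoichiometric and kinetic-order subspaces*, SIAM J. Appl. Math., 72 (2012), pp. 1926–1947.

[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[15] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

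[16] J. Sun and Z.-H. Huang, *A smoothing Newton algorithm for the LCP with a sufficient matrix that terminates finitely at a maximally complementary solution*, Optim. Methods Softw., 21 (2006), pp. 597–615.

[17] H. Väliaho, *$P_*$-matrices are just sufficient*, Linear Algebra Appl., 239 (1996), pp. 103–108.
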